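\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\begin{center}
\textbf{\large On iterated limits and the minimaxity of best invariant estimators of a continuous distribution function}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, elementary proof of the theorem of Jafari Jozani, Leblanc and Marchand that the best invariant estimator of a continuous distribution function is minimax under integrated bowl-shaped loss. An arbitrary estimator is tested against uniform mixtures on finitely many intervals, and the indices of the intervals are sent to infinity one at a time. The limits are supplied by Helly's selection theorem and the diagonal argument. Neither the approximation theorem of Yu and Chow nor Ramsey's theorem is used. The H\"older and differentiability assumptions turn out to be unnecessary, and the argument also covers weighted, balanced and unbounded losses, including squared error for the log-odds.
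\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ be an i.i.d.\ sample from an unknown continuous distribution function (cdf) $F$ on an interval $(a,b)\subseteq\RR$. A broad family of losses for an estimate $d(\cdot)$ of $F$ is
\begin{equation}\label{loss}
L_{\rho,\tau}(d,F)=\int \rho\big(\tau(d(t))-\tau(F(t))\big)\,dF(t).
\end{equation}
Here $\tau$ is continuous and strictly monotone on $[0,1]$, and $\rho$ is continuous and strictly bowl-shaped: it decreases strictly to the left of $0$, increases strictly to the right, and $\rho(0)=0$. The problem is invariant under increasing transformations of the data, and the study of its best invariant estimators goes back to Aggarwal (1955); see also Ferguson (1967, Section 4.8). Their minimaxity was a long-standing conjecture. It was settled by Yu and Chow (1991) for the empirical cdf under weighted Cram\'er--von Mises loss, and by Yu (1992) for a wider class of losses. Mohammadi and van Zwet (2002), Ning and Xie (2007) and St\k{e}pie\'n-Baran (2010) treated entropy, Linex and strictly convex losses, respectively. Jafari Jozani, Leblanc and Marchand (2013, Theorem 2), hereafter JLM, proved minimaxity under (\ref{loss}) when $\rho$ has a bounded derivative and $\tau$ is H\"older continuous.

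The difficult part of JLM's proof is contained in Theorem 4 of Yu and Chow (1991). Given a nonrandomized estimator based on the order statistics, that theorem constructs a measurable set and an invariant estimator such that, under the uniform distribution on the set, the two estimators are close with high probability. JLM then use their smoothness assumptions to compare the two risks.

In this paper, we prove JLM's theorem without approximating the estimator at all. We fix a sequence of intervals in advance, and record only the \emph{law} of the estimate when the observations and the evaluation point are drawn from prescribed intervals. Such laws lie in a compact space, so they have iterated limits along a subsequence. An iterated limit depends on the order of its variables but not on their names. Only ranks therefore survive in the limit, and no rule based on ranks, even a randomized one, improves on the best invariant estimator.

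The ingredients have a history. Obtaining a randomized invariant rule as a limit is the pattern of the Hunt--Stein theorem (e.g., Kiefer, 1957). Moran, Snir and Manber (1985) used Ramsey's theorem to reduce general algorithms to comparison-based ones, and Gravin, Sun and Tang (2022) obtained such a reduction from an inductively constructed random set. In statistics, Malinovsky and Rinott (2011) applied combinatorial tools to invariant and minimax estimation of finite population quantiles. Closest to our use of intervals, Gui, Barber and Ma (2026, proof of Lemma D.2) apply Ramsey's theorem to tuples of distinct cells in order to approximate a conformal prediction procedure by a rank-based one. Iterated limits are a classical companion to Ramsey's theorem, familiar from its ultrafilter proof and from spreading models of Banach spaces (Brunel and Sucheston, 1974; Krivine and Maurey, 1981). Our contribution is to take them directly in the risk inequality, so that no set on which the estimator is nearly invariant has to be found.

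Section 2.1 describes the best invariant estimator, and Section 2.2 states the minimax result. Section 3 contains an extension, with examples, which is not needed for JLM's theorem. Section 4 concludes, and all proofs appear in the Appendix.

\section{Best invariant and minimax estimators}

\subsection{Preliminaries and the best invariant estimator}

Let $n\ge1$, and let $\FF$ be the class of continuous cdf's concentrated on $(a,b)$. An \emph{estimator} is a jointly measurable function $d(x;t)$ with values in $[0,1]$, and $\A$ is the class of estimators that are nondecreasing in $t$.\footnote{If a nondecreasing $d$ is only assumed measurable in $x$ for each $t$, replace it by $d(x;t+)$, which is jointly measurable and has the same loss.} We work with losses $\int\ell(d(t),F(t))\,dF(t)$, where throughout this section
\[
\ell:[0,1]^2\to[0,\infty)\quad\text{is continuous.}
\]
Loss (\ref{loss}) is the case $\ell(v,p)=\rho(\tau(v)-\tau(p))$. If $X_0$ is a further independent observation from $F$, the risk is
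\begin{equation}\label{risk}
R(d,F)=\EE\,\ell\big(d(X;X_0),F(X_0)\big).
\end{equation}
The invariant estimators (Aggarwal, 1955) are the step functions
\[
d_u(X;t)=u_{N(t)},\qquad N(t)=\#\{1\le h\le n: X_h\le t\},
\]
with constants $u_0,\ldots,u_n\in[0,1]$. Such an estimator lies in $\A$ when $u_0\le\cdots\le u_n$.

Let $U_0,\ldots,U_n$ be i.i.d.\ uniform on $(0,1)$, with ranks $\Pi_h=\#\{h':U_{h'}<U_h\}$. The rank vector $\Pi$ is a uniformly distributed permutation of $\{0,\ldots,n\}$, independent of the order statistics. Hence, with $T_i\sim\text{Beta}(i+1,n-i+1)$,
\begin{equation}\label{beta}
\text{given $\Pi=\pi$, the variable $U_0$ is distributed as $T_{\pi_0}$.}
\end{equation}
Each function $r_i(v)=\EE\,\ell(v,T_i)$ is continuous on $[0,1]$. Choose a minimizer $u_i^*$, and put
\[
d^*=d_{u^*},\qquad r^*=\frac1{n+1}\sum_{i=0}^n r_i(u_i^*).
\]
The following facts are known (JLM, Theorem 1). We include a proof to keep the paper self-contained.

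\begin{thm}\label{best}
The estimator $d^*$ is best invariant, and $R(d^*,F)=r^*$ for all $F\in\FF$. Under loss (\ref{loss}), $d^*$ belongs to $\A$.
\end{thm}
\begin{proof}
See Section \ref{pf.best}.
\end{proof}

\subsection{Minimaxity by iterated limits}

Iterated limits are evaluated from the inside out. When we say that one exists, we mean in particular that each inner limit exists for all fixed values of the remaining variables. We need the following standard form of the diagonal argument.

\begin{lemma}\label{diag}
Let $C$ be a compact metric space and $g:\NN^q\to C$. There is an infinite set $K\subseteq\NN$ such that
\[
\lim_{s_1}\cdots\lim_{s_q}\,g(s_1,\ldots,s_q)
\]
exists, each variable tending to infinity through $K$.
\end{lemma}
\begin{proof}
See Section \ref{pf.diag}.
\end{proof}

Our main result contains Theorem 2 of JLM.

\begin{thm}\label{minimax}
Every estimator $d$ satisfies $\sup_{F\in\FF}R(d,F)\ge r^*$. In particular, under loss (\ref{loss}), with $\rho$ continuous and strictly bowl-shaped and $\tau$ continuous and strictly monotone,
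\[
\inf_{d\in\A}\,\sup_{F\in\FF}R(d,F)=\sup_{F\in\FF}R(d^*,F)=r^*.
\]
\end{thm}
\begin{proof}
See Section \ref{pf.minimax}.
\end{proof}

\begin{rem}
The proof uses $d$ only through the law of its values, so it applies unchanged to randomized estimators. It does not require $d$ to be monotone in $t$ or symmetric in the observations.
\end{rem}

\begin{rem}
Theorem \ref{minimax} remains true if $F$ is required to be strictly increasing on $(a,b)$. Indeed, fix such a cdf $G$, and for $F\in\FF$ put $F^\eta=(1-\eta)F+\eta G$. Then $|F^\eta-F|\le\eta$, and the laws of $(X_0,\ldots,X_n)$ under $F^\eta$ and $F$ are within $(n+1)\eta$ in total variation. Since $\ell$ is bounded and uniformly continuous, (\ref{risk}) gives $R(d,F^\eta)\to R(d,F)$ as $\eta\downarrow0$.
\end{rem}

\section{Unbounded, weighted and balanced loss functions}

The limits constructed in the proof of Theorem \ref{minimax} do not depend on the loss. This allows us to pass to losses of the form
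\begin{equation}\label{general}
\int \ell_{N(t)}\big(d(t),F(t)\big)\,dF(t),
\end{equation}
where $\ell_0,\ldots,\ell_n:[0,1]\times(0,1)\to[0,\infty]$ are lower semicontinuous.

\begin{thm}\label{lsc}
Under loss (\ref{general}), each $r_i(v)=\EE\,\ell_i(v,T_i)$ has a minimizer $u_i^*\in[0,1]$. The estimator $d_{u^*}$ has constant risk $\frac1{n+1}\sum_i r_i(u_i^*)$ and is minimax among all estimators. If $u_0^*\le\cdots\le u_n^*$, it is therefore also minimax in $\A$.
\end{thm}
\begin{proof}
See Section \ref{pf.lsc}.
\end{proof}

\begin{example} (Log-odds)
Let $\tau(z)=\log\frac{z}{1-z}$ and $\ell_i(v,p)=(\tau(v)-\tau(p))^2$, with value $\infty$ at $v=0,1$. JLM (Example 4) point out that their minimax theorem does not cover this case. With $\psi$ the digamma function, we have
\[
\tau(u_i^*)=\EE\,\tau(T_i)=\psi(i+1)-\psi(n-i+1),
\]
which increases with $i$. The best invariant estimator is thus minimax in $\A$. Since $\tau(T_i)$ has variance $\psi'(i+1)+\psi'(n-i+1)$, the minimax risk is $\frac2{n+1}\sum_{i=0}^n\psi'(i+1)$.
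\end{example}

\begin{example} (The empirical cdf)
For $\ell_i(v,p)=(v-p)^2/\{p(1-p)\}$, the minimizers are $u_i^*=i/n$; for $i=0$ and $i=n$, no other value makes $r_i$ finite. We recover the theorem of Yu and Chow (1991) that the empirical cdf is minimax under this loss.
\end{example}

\begin{example} (Weighted and balanced losses)
The choice $\ell_i=w_i\ell$ with constants $w_i>0$ leaves the minimizers unchanged, which gives Theorem 3 of JLM. Next, take $\tau$ as in (\ref{loss}), weights $w_i\in[0,1]$, targets $c_i\in\tau([0,1])$, and
\[
\ell_i(v,p)=w_i\,(\tau(v)-c_i)^2+(1-w_i)\,(\tau(v)-\tau(p))^2.
\]
The estimator given by $\tau(u_i^*)=w_ic_i+(1-w_i)\,\EE\,\tau(T_i)$ is then minimax. This is the balanced loss result in Theorem 5 of JLM, without H\"older continuity.
\end{example}

\section{Concluding remarks}

An integrated loss involves the estimator at one point at a time, so its risk is an average over $n+1$ observations. This is what makes the proof short: under a mixture on $m$ intervals, each term of the risk depends on at most $n+1$ of them, and one family of iterated limits serves for every $m$. The bowl shape of $\rho$ plays no part in the lower bound and serves only to make $d^*$ nondecreasing. We have not considered losses that are not integrals, such as the Kolmogorov--Smirnov loss treated by Yu and Phadia (1992).

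\section{Appendix}

\subsection{Proof of Theorem \ref{best}}\label{pf.best}

The variables $U_h=F(X_h)$ are i.i.d.\ uniform, and $N(X_0)=\Pi_0$ almost surely. By (\ref{risk}) and (\ref{beta}),
\[
R(d_u,F)=\EE\,\ell(u_{\Pi_0},U_0)=\frac1{n+1}\sum_{i=0}^n r_i(u_i),
\]
which proves the first assertion.

The second is the usual monotone likelihood ratio argument (Karlin and Rubin, 1956). Suppose that $u_{i+1}^*<u_i^*$, and put $\Delta(p)=\ell(u_i^*,p)-\ell(u_{i+1}^*,p)$. Under (\ref{loss}), $\Delta$ is positive for $p\le u_{i+1}^*$, negative for $p\ge u_i^*$, and strictly decreasing in between, so it has a single zero $c\in(0,1)$. Let $f_i$ be the density of $T_i$, and $\lambda=f_{i+1}(c)/f_i(c)>0$. As $f_{i+1}/f_i$ is strictly increasing, the product $\Delta\cdot(f_{i+1}-\lambda f_i)$ is negative on $(0,1)\setminus\{c\}$. But its integral is nonnegative, because $\int\Delta f_{i+1}\ge0\ge\int\Delta f_i$ by the choice of $u_{i+1}^*$ and $u_i^*$. This is a contradiction. \qed

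\subsection{Proof of Lemma \ref{diag}}\label{pf.diag}

There are countably many sequences $s_q\mapsto g(s_1,\ldots,s_{q-1},s_q)$. By compactness and the diagonal argument, they all converge along one infinite set. Their limits define a function $\NN^{q-1}\to C$, for which we repeat the argument inside that set. Shrinking the set preserves the limits already obtained, and after $q$ rounds we have $K$. \qed

\subsection{Proof of Theorem \ref{minimax}}\label{pf.minimax}

Fix $d$, and let $M=\sup_{F\in\FF}R(d,F)$. Let $\PP$ be the space of probability measures on $[0,1]$, which is compact and metrizable under weak convergence (Helly's theorem). For $\nu\in\PP$, write $\bar\ell(\nu,p)=\int\ell(v,p)\,\nu(dv)$. This function is bounded, and continuous in each argument.

\medskip\noindent\emph{Step 1: the limit laws.}
Choose nonempty bounded open intervals $I_1,I_2,\ldots$ in $(a,b)$, each lying entirely to the left of the next. Let $\mu(s_0,\ldots,s_n)\in\PP$ be the law of $d(Z_1,\ldots,Z_n;Z_0)$, where the $Z_h$ are independent and $Z_h$ is uniform on $I_{s_h}$. Lemma \ref{diag}, with $C=\PP^{(n+1)!}$, gives an infinite set $K$ along which
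\begin{equation}\label{nu}
\nu_\pi=\lim_{s_0}\cdots\lim_{s_n}\,\mu(s_{\pi_0},\ldots,s_{\pi_n})
\end{equation}
exists for every permutation $\pi$ of $\{0,\ldots,n\}$.

\medskip\noindent\emph{Step 2: the risk under a mixture.}
Fix $m>n$. Put $J_h=\lceil mU_h\rceil$, let $D_m$ be the event that $J_0,\ldots,J_n$ are distinct, and let
\[
\varepsilon_m=\sup\{|\ell(v,p)-\ell(v,p')| : v\in[0,1],\ |p-p'|\le1/m\}.
\]
For $k_1<\cdots<k_m$, let $F_k\in\FF$ spread mass $1/m$ uniformly over each of $I_{k_1},\ldots,I_{k_m}$. Its quantile function maps $(\frac{j-1}m,\frac jm)$ affinely onto $I_{k_j}$. Generate the observations as $X_h=F_k^{-1}(U_h)$, $h=0,\ldots,n$. Then $F_k(X_0)=U_0$ is within $1/m$ of $J_0/m$, and given $J=(J_0,\ldots,J_n)$, the estimate $d(X;X_0)$ has law $\mu(k_{J_0},\ldots,k_{J_n})$. Using (\ref{risk}) and then $\ell\ge0$, we get
\begin{equation}\label{finite}
M+\varepsilon_m\ \ge\ \EE\,\ell\big(d(X;X_0),J_0/m\big)
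\ \ge\ \EE\Big[\II(D_m)\,\bar\ell\big(\mu(k_{J_0},\ldots,k_{J_n}),J_0/m\big)\Big].
\end{equation}

\medskip\noindent\emph{Step 3: passing to the limit.}
The right side of (\ref{finite}) is a finite sum over the values $(j_0,\ldots,j_n)$ of $J$ with distinct entries, and its weights do not depend on $k$. Apply $\lim_{k_1}\cdots\lim_{k_m}$ along $K$. This respects the constraint $k_1<\cdots<k_m$, since it is always the largest remaining variable that tends to infinity.

Consider one term, and let $\pi$ be the rank vector of $(j_0,\ldots,j_n)$. Note that $\Pi=\pi$ whenever $J$ takes this value. Limits over variables absent from the term have no effect. Rename each remaining variable $k_{j_h}$ as $s_{\pi_h}$. The iterated limit of $\mu(k_{j_0},\ldots,k_{j_n})$ is then exactly (\ref{nu}). Therefore
\[
M+\varepsilon_m\ \ge\ \EE\big[\II(D_m)\,\bar\ell(\nu_\Pi,J_0/m)\big].
\]
Now let $m\to\infty$. We have $\varepsilon_m\to0$ by uniform continuity, while $\II(D_m)\to1$ and $J_0/m\to U_0$ almost surely. Bounded convergence and (\ref{beta}) yield
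\begin{equation}\label{final}
M\ \ge\ \EE\,\bar\ell(\nu_\Pi,U_0)=\frac1{(n+1)!}\sum_\pi\int r_{\pi_0}(v)\,\nu_\pi(dv).
\end{equation}
Each integral is at least $r_{\pi_0}(u^*_{\pi_0})$, so $M\ge r^*$. The second assertion follows from Theorem \ref{best}. \qed

\subsection{Proof of Theorem \ref{lsc}}\label{pf.lsc}

By Fatou's lemma, each $r_i$ is lower semicontinuous on $[0,1]$, so it has a minimizer. The risk of $d_{u^*}$ is computed as in Section \ref{pf.best}.

Fix an estimator $d$. If the $\ell_i$ are finite and continuous on $[0,1]^2$, Section \ref{pf.minimax} applies with $\ell_{\Pi_0}$ in place of $\ell$, and with $\varepsilon_m$ maximized over $i$. Indeed, $N(X_0)=\Pi_0$, and on $D_m$ this is a function of $J$. In general, define
\[
\ell_i^{(q)}(v,p)=\min\Big\{q,\ \inf_{v',p'}\big[\ell_i(v',p')+q|v-v'|+q|p-p'|\big]\Big\},\qquad q\in\NN.
\]
These functions are nonnegative and continuous on $[0,1]^2$, and by lower semicontinuity they increase to $\ell_i$ on $[0,1]\times(0,1)$. Put $r_i^{(q)}(v)=\EE\,\ell_i^{(q)}(v,T_i)$. Inequality (\ref{final}) for these smaller losses gives
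\[
\sup_{F\in\FF}R(d,F)\ \ge\ \frac1{(n+1)!}\sum_\pi\int r^{(q)}_{\pi_0}\,d\nu_\pi .
\]
The measures $\nu_\pi$ do not depend on $q$. By monotone convergence, the bound therefore holds with $r_{\pi_0}$ in place of $r^{(q)}_{\pi_0}$, and it is then at least $\frac1{n+1}\sum_i r_i(u_i^*)$. \qed

\end{document}
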